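# Recovering the Masks: A Laman-Type Theorem for Masked Mixture Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked Mixture Factorization (MMF) describes a matrix of rank up to $KR$ with only $B=K+R$ parameters per row and column. However, its known identifiability guarantee holds the masks fixed and excludes only infinitesimal changes of basis. In this paper, we ask which sets of entries determine the masks together with the factors. We answer this for Gaussian masks and almost every parameter. When $R\ge3$ and $K\ge45R$, counting is the only obstruction: an observation pattern identifies the model locally if and only if it contains $R$ spanning trees and $K$ spanning subgraphs with one cycle per component, all edge-disjoint. For all $R\ge3$ and $K\ge8$, a fully observed $n\times n$ matrix identifies the model locally if and only if $n\ge2B$, and globally once $n\ge2B+1$. We also obtain the optimal connectivity condition and the sharp random sampling threshold for unique completion.

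**CCS Concepts:** • Computing methodologies → Factorization methods; • Mathematics of computing → Matroids and greedoids.

**Keywords:** Matrix factorization, Matrix completion, Identifiability, Masking mechanisms, Combinatorial rigidity

## 1 Introduction

Masked Mixture Factorization was introduced by Park, Lee, Lee, and Kang [12] as a compact model for heterogeneous matrices. Each row and column carries $R$ factor coordinates and $K$ mask shifts, and the resulting matrix generically has rank $KR$ when its size allows. The shifts are meant to show which latent dimensions an instance uses. This interpretation requires that the data determine them. The identifiability theorem of [12] leaves that open, because it fixes the shifts, observes every entry, and considers only infinitesimal changes of the latent basis.

We therefore ask: *which entries of a masked mixture must be observed to determine its masks?* Low-rank theory does not answer this. A completion of rank $KR$ needs $KR$ entries per row, while MMF has only $K+R$ unknowns per row and may have full rank. Counting parameters is also an unreliable guide. For ordinary matrix factorization (MF), the natural count already fails at rank two [3].

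In this paper, we show that the count is exact for MMF with enough Gaussian masks. This is an analogue of Laman's theorem on planar frameworks [10], and it applies to models whose rank is quadratic in the budget. The proof rests on a property of the Gaussian: the functions $s$, $e^{s}$, and $e^{-s^2}$ are algebraically independent. As a result, each shift contributes a generic direction inside a two-dimensional space of perturbations.

Our contributions are the following, where $B=K+R$ and $R\ge3$.

- **Arbitrary patterns.** For $K\ge45R$, we characterize the patterns that identify MMF locally. The condition can be tested in deterministic polynomial time.
- **Full matrices.** For $K\ge8$, we prove that the exact threshold for an $n\times n$ matrix is $n=2B$.
- **Global uniqueness.** For $K\ge4$, we show that a pattern identifies the model globally if it still does so locally after any one row or column is removed.

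## 2 Related Work

**Masked and Entrywise Factorizations.** Park et al. [12] prove that MMF generically has rank $\min\{I,J,KR\}$, and that fixed masks generically admit no infinitesimal non-diagonal rotation. Dimensions of Hadamard products of low-rank models are studied in [1, 7], and sums of Gaussian kernel matrices are proposed in [14]. These works do not treat the recovery of shift masks.

**Low-Rank Completion.** Singer and Cucuringu [16] and Király, Theran, and Tomioka [9] relate completability to a matroid on the observed positions. Bernstein [2] describes this matroid in rank two through edge orientations. Brakensiek et al. [3] show that counting describes it only when the rank is at most one or is within two of a side length. Sufficient conditions for unique completion appear in [8, 13].

**Combinatorial Rigidity.** Exact counts are known for planar frameworks [10] and for body-bar frameworks [18, 20]. In the latter, every edge has its own generic parameters. Cruickshank et al. [5] formulate the characterization problem for general polynomial measurements. Tanigawa [17] proves that vertex-redundant rigidity implies global rigidity in Euclidean space, and Theorem 3 is an analogue of that result.

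**Positioning our results.** In MMF, all parameters belong to rows and columns, and all components share the same factors. The body-bar argument therefore does not apply directly. We borrow several techniques: generic points in subspaces [11], leading-term degenerations [6], differentiation against a stress [4], and random vertex orders in rank estimates [19]. To our knowledge, the use of transcendence to decouple the shifts and the resulting theorems are new.

## 3 Proposed Framework

The analysis rests on two ideas.

1. **Entries as edges** (Section 3.1). Rows and columns are nodes, and each observed entry constrains its two endpoints.
2. **Shifts as generic directions** (Section 3.2). The derivative in a shift combines two simpler vectors, with a coefficient that occurs nowhere else.

### 3.1 Entries as Edges

The MMF output is $\widehat X=\sum_{k=1}^K(U\odot M_k^U)(V\odot M_k^V)^\top\in\mathbb R^{I\times J}$. We use the default masks of [12], whose entries are $K^{-1}f(k(r-s)/K)$, with $f(x)=e^{-\gamma x^2}$. Throughout, $\gamma>0$ and $e^\gamma$ is transcendental. By the Hermite–Lindemann theorem this covers every algebraic $\gamma>0$, including $1$ and $1/2$.

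Call the rows *left nodes* and the columns *right nodes*, and let $N=I+J$. Node $v$ has parameters $\theta_v=(u_v,s_v)\in\mathbb R^R\times\mathbb R^K$. With $a_k=\gamma k^2/K^2$, define $z(u,s)\in\mathbb R^{K\times R}$ by

$$z(k,r)=u_r\,e^{-a_k(r-s_k)^2}.$$

Up to the factor $K^{-2}$, which we drop, $\widehat X_{vw}=\langle z(\theta_v),z(\theta_w)\rangle$. A *pattern* $G$ is a bipartite graph on the $N$ nodes with edge set $E$. Its observation map is $\Phi_G(\theta)=(\widehat X_{vw})_{vw\in E}$.

Two kinds of *symmetry* preserve $\widehat X$. A *scaling* maps $(U,V)$ to $(UD,VD^{-1})$ for an invertible diagonal $D$. The *reversal* replaces $(u_{vr},s_{vk})$ by $(u_{v,R+1-r},\,R+1-s_{vk})$ at every node. Because of the scalings, the Jacobian of $\Phi_G$ has rank at most

$$p=BN-R.$$

By analyticity, the Jacobian attains its maximal rank almost everywhere. We call $G$ *rigid* if this rank is $p$. By the constant rank theorem, rigidity means that almost every $\theta$ is locally determined up to scaling. We call $G$ *globally rigid* if, for almost every $\theta$, every $\theta'$ with $\Phi_G(\theta')=\Phi_G(\theta)$ is obtained from $\theta$ by a scaling and possibly the reversal.

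### 3.2 Shifts as Generic Directions

Put $x_k=e^{2a_ks_k}$, $y_k=e^{-a_ks_k^2}$, and $q=e^{-\gamma/K^2}$. Then

$$z(k,r)=q^{k^2r^2}u_r\,y_k\,x_k^r. \tag{1}$$

Distinct monomials in $s_k,x_k,y_k$ grow at distinct rates as $s_k\to\infty$. Hence the functions $u_r,s_k,x_k,y_k$ are algebraically independent over $\mathbb R$ on every open set. In particular, the values of $z$ on any open set span $\mathbb R^{K\times R}$.

Now treat all $u_{vr},s_{vk},x_{vk},y_{vk}$ as indeterminates, and set $q=1$. Let $\mathsf Z_{vkr}$ be the vector indexed by $E$ whose entry at an edge $vw$ is

$$m_{vw}(k,r)=u_{vr}u_{wr}\,y_{vk}y_{wk}\,(x_{vk}x_{wk})^r,$$

and which vanishes on edges that miss $v$. Define the *factor*, *amplitude*, and *tilt* columns

$$\mathsf U_{vr}=\sum_k\mathsf Z_{vkr},\qquad \mathsf A_{vk}=\sum_r\mathsf Z_{vkr},\qquad \mathsf T_{vk}=\sum_r r\,\mathsf Z_{vkr}.$$

The derivatives $u_{vr}\,\partial/\partial u_{vr}$ and $(2a_k)^{-1}\partial/\partial s_{vk}$ of $\Phi_G$ become

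$$\mathsf U_{vr}\qquad\text{and}\qquad \mathsf T_{vk}-s_{vk}\mathsf A_{vk}. \tag{2}$$

The indeterminate $s_{vk}$ occurs in only one of these columns. Ranks of symbolic matrices are taken over the field of rational functions.

## 4 Theoretical Analysis

We treat arbitrary patterns (Section 4.1), fully observed matrices (Section 4.2), and global uniqueness (Section 4.3).

### 4.1 Arbitrary Patterns

**Notation.** For $F\subseteq E$, let $n(F)$ be the number of nodes that $F$ touches. We call $E$ *independent* if the Jacobian of $\Phi_G$ has rank $|E|$ almost everywhere. A *pseudoforest* is a graph with at most one cycle in each component. It can be oriented with all out-degrees at most one. It is *full* if it has $N$ edges.

**Theorem 1.** *Let $R\ge3$ and $K\ge45R$. Then $E$ is independent if and only if*

$$|F|\le B\,n(F)-R\qquad\text{for every nonempty }F\subseteq E. \tag{3}$$

*Consequently, $G$ is rigid if and only if it contains $R$ spanning trees and $K$ full pseudoforests, all edge-disjoint. This can be decided in deterministic polynomial time.*

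*Proof.* See Appendix A. □

In words, each node needs $K$ entries of its own for its shifts, and the remaining entries must connect the matrix once for each latent dimension.

The hypothesis $R\ge3$ is necessary. If $R\le2$, then $\widehat X$ has rank at most $2K$. The complete $(2K+1)\times(2K+1)$ pattern is then dependent, although it satisfies (3). We have not optimized the constant $45$.

### 4.2 Fully Observed Matrices

For complete patterns, no relation between $K$ and $R$ is needed.

**Theorem 2.** *Let $R\ge3$ and $K\ge8$. The complete $I\times J$ pattern is rigid whenever $I,J\ge2B$. The complete $n\times n$ pattern is rigid if and only if $n\ge2B$.*

*Proof.* See Appendix B. □

This range includes the values $R=40$ and $K=8$ of the identifiability experiment in [12]. That experiment fixes the masks. Theorem 2 shows that a generic exact MMF of that size remains locally identifiable when the masks are unknown.

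### 4.3 Global Uniqueness

**Theorem 3.** *Let $R\ge3$ and $K\ge4$. If $G-v$ is rigid for every node $v$, then $G$ is globally rigid. In particular, for $K\ge8$ the complete pattern is globally rigid whenever $I,J\ge2B+1$.*

*Proof.* See Appendix C. □

Global uniqueness fails for $K=2$, a case that the fixed-mask theorem of [12] allows. At any one node, replace $s_k$ by $s_k+c/a_k$, where $c=2(s_2-s_1)/(a_1^{-1}-a_2^{-1})$. The exponent $a_k(r-s_k)^2$ changes by $-2cr+c(2s_k+c/a_k)$. This is the same for both masks, so $u_r$ can absorb it. Thus every row and column has a second pair of shifts that gives the same matrix.

## 5 Consequences

We use the theorems to answer four questions.

- **Q1 (Section 5.1).** How many degrees of freedom does MMF have?
- **Q2 (Section 5.2).** How many well-chosen entries determine it?
- **Q3 (Section 5.3).** How much connectivity is enough?
- **Q4 (Section 5.4).** How many random entries are needed?

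Non-rigidity also affects prediction. Suppose that the complete pattern is rigid and $G$ is not. Then $\widehat X$ varies along the fiber of $\Phi_G$ through almost every $\theta$, so there are infinitely many MMF completions.

### 5.1 Dimension

**Corollary 4.** *For $R\ge3$, $K\ge45R$, and $I,J\ge2$, the set of MMF matrices has dimension $\min\{IJ,\,B(I+J)-R\}$.*

*Proof.* The dimension is given by formula (4) of Appendix A, applied to the complete pattern. The function minimized there is submodular, so it has a unique largest minimizer. This minimizer is invariant under row and column permutations, and hence equals $\emptyset$ or $E$. □

### 5.2 Designed Patterns

**Corollary 5.** *For $R\ge3$, $K\ge8$, and $I,J\ge2B+1$, there is an explicit globally rigid pattern with fewer than $(B+1)(I+J)$ entries.*

*Proof.* Observe a $(2B+1)\times(2B+1)$ block, and join every other node to $B+1$ nodes of the block. This uses $(B+1)N-(2B+1)$ entries. After any node is deleted, the pattern is rigid by Theorem 2 and Lemma 12. Now apply Theorem 3. □

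For example, with $K=R=\lceil\sqrt n\rceil$, a generic $n\times n$ MMF matrix has full rank. Yet $(4+o(1))n^{3/2}$ entries determine it, and they determine its masks up to reversal.

### 5.3 Connectivity

**Corollary 6.** *Let $R\ge3$ and $K\ge45R$. Every $2B$-edge-connected pattern is rigid, and every $(2B+1)$-connected pattern is globally rigid. Some $(2B-1)$-connected pattern is not rigid.*

*Proof.* By the Nash-Williams–Tutte theorem [15, Ch. 51], a graph has $B$ edge-disjoint spanning trees if every partition of its nodes into $m$ parts has at least $B(m-1)$ crossing edges. Remove any $K$ edges from a $2B$-edge-connected pattern. For $m\ge2$, at least $Bm-K$ crossing edges remain, so the trees exist. Adding the removed edges to $K$ different trees gives $K$ full pseudoforests, and Theorem 1 applies. The second claim follows from Theorem 3. For the last, use the complete $(2B-1)\times(2B-1)$ pattern. □

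Thus the connectivity condition is exactly optimal for rigidity, and within one of optimal for global rigidity.

### 5.4 Random Patterns

**Corollary 7.** *Let $I=J=n\to\infty$, $R\ge3$, $K\ge45R$, and $B/\log n\to\infty$. Observe each entry independently with probability $\eta$, and fix $\varepsilon>0$. With probability tending to one, the pattern is globally rigid if $\eta\ge(2+\varepsilon)B/n$, and it is not rigid if $\eta\le(2-\varepsilon)B/n$.*

*Proof.* In the second case, fewer than $p=2nB-R$ entries are observed with probability tending to one.

In the first case, consider a cut of $G-v$ whose smaller side has $m\le n-1$ nodes. It has at least $m(n-1-m/2)$ potential edges. For large $n$, its expected size is therefore at least $\max\{(2+\varepsilon/2)B,\,mB\}$. By the Chernoff bound, it has fewer than $2B$ edges with probability at most $e^{-c_\varepsilon mB}$, where $c_\varepsilon>0$. Since $2n\sum_{m\ge1}(2n)^me^{-c_\varepsilon mB}\to0$, every $G-v$ is $2B$-edge-connected with probability tending to one. Apply Corollary 6 and Theorem 3. □

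## 6 Conclusion

We have shown that Gaussian masks are generically determined by essentially as many entries as the model has parameters. For $K\ge45R$, one count describes all patterns that identify the model locally, in contrast to ordinary MF.

Our results concern exact observations and do not give a recovery algorithm. Three questions remain open: whether Theorem 1 extends to the balanced regime $K\approx R$, whether the complete $2B\times2B$ pattern is globally rigid, and what happens for sine and sigmoid masks, which lack the algebraic independence used here.

## A Proof of Theorem 1

The proof needs four lemmas. For a node set $H$, let $M_H$ be the matrix consisting of all factor columns and the amplitude and tilt columns of the nodes in $H$. Nodes in $H$ are *heavy*, and the others are *light*.

**Lemma 8.** *There is a node set $H$, invariant under all graph automorphisms of $G$, such that the generic Jacobian rank of $\Phi_G$ is at least $\operatorname{rank}M_H+K(N-|H|)$.*

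*Proof.* By (1), every minor of the rescaled Jacobian is a polynomial in $u,s,x,y$ with coefficients in $\mathbb Z[q]$. Suppose that it is nonzero at $q=1$. Then it is nonzero at the true, transcendental $q$, and by algebraic independence it is a nonzero function of $\theta$. So it suffices to compute the rank of the columns (2).

Let $S$ be the set of pairs $(v,k)$ whose shift column occurs in a linear dependence among these columns. Permuting the mask indices of the indeterminates fixes the factor columns and permutes the shift columns. Hence $S=H\times[K]$ for some $H$. The same reasoning shows that $H$ is invariant under graph automorphisms. Each of the $K(N-|H|)$ shift columns outside $S$ adds one to the rank.

For $(v,k)\in S$, the column $\mathsf T_{vk}-s_{vk}\mathsf A_{vk}$ lies in the span of the factor columns and the other columns of $S$. That span is cut out by linear equations that do not involve $s_{vk}$. So it contains $\mathsf T_{vk}$ and $\mathsf A_{vk}$ separately. Thus the factor columns and the columns of $S$ span exactly the column space of $M_H$. □

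**Lemma 9.** *Take $D$ vectors of the form $\sum_{k,r}c_{kr}\mathsf Z_{vkr}$ with linearly independent arrays $c\in\mathbb Q^{K\times R}$. Their restrictions to any $b$ edges at $v$ have rank $\min\{D,b\}$.*

*Proof.* Add the edges one at a time. Suppose that a nontrivial combination of the vectors vanishes on the edges added so far. We can choose its coefficients to be free of the variables of the next neighbor $w$. The monomials $u_{wr}y_{wk}x_{wk}^r$ are distinct, so the combination is nonzero at $vw$. Hence each edge raises the rank until it reaches $D$. □

Fix $\Delta\le K$. Call masks $1,\dots,\Delta$ *reserved* and the others *active*. For $P\subseteq F\subseteq E$, obtain $M(F,P)$ from $M_H$ as follows. Keep the rows $F$, and delete the amplitude and tilt columns of the reserved masks. For each $e\in P$ and $r\in[R]$, replace the summand $\sum_{k\le\Delta}m_e(k,r)$ by a new indeterminate $g_{er}$ in both factor entries where it occurs.

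**Lemma 10.** *Suppose that $v$ meets exactly $d\le\Delta$ edges $e_1,\dots,e_d$ of $F\setminus P$. If the rows of $M(F,P)$ are dependent, then so are those of $M(F,P\cup\{e_1,\dots,e_d\})$.*

*Proof.* Suppose that the second matrix has a nonzero minor $\Psi$ of order $|F|$. This minor is affine in each vector $(g_{e_lr})_r$, and it does not involve $x_{vk}$ or $y_{vk}$ for $k\le\Delta$. We show that it stays nonzero under the substitution $g_{e_lr}\mapsto\sum_{k\le\Delta}m_{e_l}(k,r)$.

Write $e_l=vw_l$. Give weight one to each $g_{e_lr}$ and each $y_{w_ll}$, and weight zero to all other variables. The nodes $w_l$ are distinct, so $m_{e_l}(k,r)$ has weight one if $k=l$ and weight zero otherwise. It therefore suffices to show that the top-weight part of $\Psi$ stays nonzero under $g_{e_lr}\mapsto m_{e_l}(l,r)$.

Under this map, a monomial $\prod_{l\in Q}g_{e_lr_l}$ becomes $\prod_{l\in Q}y_{vl}x_{vl}^{r_l}$ times a monomial in other variables. The first factor determines $Q$ and all the $r_l$, so no cancellation occurs. □

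**Lemma 11.** *Let $R\ge3$, and suppose that there are $4t$ active masks. Work in the graph formed by $F$ and the nodes it touches. Let $\mathcal W$ be the span of the active amplitude and tilt columns of its heavy nodes. Suppose that some vector $\omega$ with no zero entry is orthogonal to $\mathcal W$. Then*

$$\dim\mathcal W\ge\sum_{v\text{ heavy}}\Big(5t+\tfrac14\min\{\ell_v,4t\}\Big),$$

*where $\ell_v$ is the number of light neighbors of $v$.*

*Proof.* Call a heavy node $v$ *saturated* if $\mathsf Z_{vkr}\in\mathcal W$ for all active $k$ and all $r$. By symmetry among the active masks, it is enough that this holds for one active $k$.

Because of $\omega$, the space $\mathcal W$ does not contain all vectors supported on the edges at $v$. Lemma 9 therefore bounds the degree: $d_v\ge8t+1$ for every heavy node, and $d_v\ge4tR+1\ge12t+1$ for every saturated node.

Split the active masks into $2t$ *shared* masks, $t$ masks *private* to the left side, and $t$ masks private to the right side. Select the following columns, all of which lie in $\mathcal W$.

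- At an unsaturated heavy node, take the $4t$ amplitude and tilt columns of the shared masks, and the $2t$ such columns of its side's private masks.
- At a saturated node $v$, take any $8t$ of the $3tR$ columns $\mathsf Z_{vkr}$ in which $k$ is shared or private to its side.

*Private columns.* Let $v$ be unsaturated, let $k$ be private to its side, and put $x=x_{vk}$. Let $\mathcal W_0$ be the span of the selected columns other than $\mathsf A_{vk}$ and $\mathsf T_{vk}$. The neighbors of $v$ have no selected column for mask $k$, so none of these other columns involves $x$. Write $\mathsf Z_{vkr}=x^r\mathsf Z'_r$, where $\mathsf Z'_r$ is free of $x$. Then

$$\mathsf A_{vk}=\sum_r x^r\mathsf Z'_r,\qquad \mathsf T_{vk}=x\,\partial_x\mathsf A_{vk}.$$

Suppose that the $\mathsf Z'_r$ span at most one dimension modulo $\mathcal W_0$. Then $\mathsf A_{vk}$ spans the same space, and $v$ is saturated, a contradiction. Hence there are two linear functionals, free of $x$ and vanishing on $\mathcal W_0$, that send $\mathsf A_{vk}$ to linearly independent polynomials in $x$. Their Wronskian is nonzero, so $\mathsf A_{vk}$ and $\mathsf T_{vk}$ are independent modulo $\mathcal W_0$. Thus every private column of an unsaturated node adds one to the rank.

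*Remaining columns.* There remain $D_v=4t$ columns at each unsaturated node and $D_v=8t$ at each saturated node. List the light nodes first, followed by the heavy nodes in uniformly random order. Assign each edge to its later endpoint, and let $b_v$ be the number of edges assigned to $v$. The matrix is then block triangular, so by Lemma 9 its rank is at least $\sum_v\min\{D_v,b_v\}$.

The variable $b_v$ is uniform on $\{\ell_v,\dots,d_v\}$. If $\ell_v\ge D_v$, then $\min\{D_v,b_v\}=D_v$. Otherwise,

$$\mathbb E\min\{D_v,b_v\}=D_v-\frac{(D_v-\ell_v)(D_v-\ell_v+1)}{2(d_v-\ell_v+1)}.$$

By the degree bounds, the fraction is at most $(D_v-\ell_v)/4$ at an unsaturated node and at most $(D_v-\ell_v)/3$ at a saturated node. Including its private columns, an unsaturated node thus contributes at least $2t+3t+\frac14\min\{\ell_v,4t\}$ in expectation. A saturated node contributes at least $\frac{16}3t+\frac13\min\{\ell_v,8t\}$, which is larger. □

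*Proof of Theorem 1.* The argument has four steps.

1. *Decomposition.* We split the edges into forests and pseudoforests and apply Lemma 8.
2. *Minimal dependence.* We pass to a minimal dependent set and apply Lemma 10.
3. *Factor columns.* We bound the rank that the factor columns contribute.
4. *Counting.* The rank left for the other columns is too small for Lemma 11.

**Step 1: Decomposition.** Let $r_1$ and $r_2$ be the rank functions of the matroids of forests and pseudoforests. By the matroid union theorem [15, Ch. 42], the unions of $R$ forests and $K$ pseudoforests are the independent sets of a matroid. Its rank on $E$ is

$$\min_{F\subseteq E}\big(|E\setminus F|+R\,r_1(F)+K\,r_2(F)\big), \tag{4}$$

and this can be computed in polynomial time. Both $r_1$ and $r_2$ are additive over components. On a tree both equal $|F|$. On a connected set with a cycle they equal $n(F)-1$ and $n(F)$. Hence $E$ is such a union exactly when (3) holds, and the other claims of the theorem follow from the first.

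Condition (3) is necessary, since the entries in $F$ depend on $Bn(F)$ parameters and are invariant under scaling. Conversely, assume (3). Partition $E$ into $R$ forests and $K$ pseudoforests, and orient each with out-degrees at most one. Take $H$ from Lemma 8, and delete the pseudoforest edges whose tail is light. At most $K(N-|H|)$ edges are deleted. By Lemma 8, it suffices to show that the remaining set $E'$ indexes independent rows of $M_H$.

In $E'$, light nodes have out-degree at most $R$, and heavy nodes have out-degree at most $B$. If a nonempty $F\subseteq E'$ touches $n$ nodes, of which $h$ are heavy, then

$$|F|\le R(n-1)+Kh. \tag{5}$$

**Step 2: Minimal dependence.** Choose $\Delta\in\{6R-1,\dots,6R+2\}$ so that $K-\Delta=4t$ for an integer $t$. Since $6\Delta+5R\le41R+12\le K$, we have

$$t\ge\tfrac54(\Delta+R). \tag{6}$$

Suppose that the rows $E'$ of $M_H$ are dependent. Then so are the rows of $M(E',\emptyset)$. Among all pairs $P\subseteq F\subseteq E'$ for which $M=M(F,P)$ has dependent rows, choose $F$ smallest and then $P$ largest. Discard the nodes that $F$ does not touch.

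By minimality, $F$ is connected, $\operatorname{rank}M=|F|-1$, and $\omega^\top M=0$ for a vector $\omega$ with no zero entry. By maximality and Lemma 10, every node that meets $F\setminus P$ meets at least $\Delta+1\ge6R$ of its edges.

**Step 3: Factor columns.** Let $M\xi=0$, and let $\alpha_{vr}$ be the coefficient of $\xi$ on the factor column $(v,r)$. For $e=vw\in P$, differentiate $M\xi=0$ in $g_{er}$ and multiply by $\omega^\top$. This gives $\omega_e(\alpha_{vr}+\alpha_{wr})=0$, so $\alpha_v=-\alpha_w$.

Let $c$ be the number of components of the graph with edge set $P$ on the $n$ nodes of $F$. The possible vectors $\alpha$ form a space of dimension at most $Rc$. With $\mathcal W$ as in Lemma 11, rank–nullity gives $\operatorname{rank}M\ge R(n-c)+\dim\mathcal W$. Together with (5), this yields

$$\dim\mathcal W<Kh+R(c-1). \tag{7}$$

**Step 4: Counting.** Let $L$ be the number of light nodes that meet $F\setminus P$. If $c\ge2$, then each of the $c$ components meets $F\setminus P$, because $F$ is connected. Hence $c-1\le h+L$.

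Count the incidences between light nodes and edges of $F\setminus P$. There are at least $6RL$. Edges with a light tail account for at most $2RL$, and edges with a heavy tail $v$ account for at most $\min\{\ell_v,B\}$. Since $B=4t+\Delta+R$,

$$4RL\le\sum_{v\text{ heavy}}\big(\min\{\ell_v,4t\}+\Delta+R\big).$$

Substituting into (7) gives

$$\dim\mathcal W<\sum_{v\text{ heavy}}\Big(4t+\tfrac54(\Delta+R)+\tfrac14\min\{\ell_v,4t\}\Big).$$

By (6), this contradicts Lemma 11. The case $h=0$ is included, since the inequality then reads $0<0$. □

## B Proof of Theorem 2

**Lemma 12.** *Let $K,R\ge2$. Adding a node with at least $B$ edges to a rigid pattern gives a rigid pattern.*

*Proof.* When all $u_r\ne0$, the image of the differential $dz$ consists of the arrays

$$z(k,r)\big(\alpha_r+\sigma_k(r-s_k)\big),\qquad \alpha\in\mathbb R^R,\ \sigma\in\mathbb R^K. \tag{8}$$

If such an array vanishes, then all $\sigma_k$ are equal and all $\sigma_ks_k$ are equal. So $dz$ is injective when $s_1\ne s_2$. The values of $z$ span $\mathbb R^{K\times R}$, so we can choose the parameters of $B$ neighbors $w$ to make the functionals $\langle z(\theta_w),dz(\cdot)\rangle$ independent. The Jacobian is block triangular, and its generic rank grows by $B$. □

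*Proof of Theorem 2.* If $n<2B$, then $n(2B-n)\ge2B-1>R$. Thus $n^2<p$, and the pattern is not rigid. By Lemma 12, it remains to treat $I=J=2B$. We prove two facts about this pattern.

1. *Factor rank.* The factor columns have rank at least $R(N-1)$.
2. *Relaxed rank.* If all nodes are heavy, then $M_H$ has independent rows.

The pattern is vertex-transitive, so the set $H$ of Lemma 8 is empty or contains every node. In the second case, the Jacobian would have rank $4B^2=BN>p$, which is impossible. So $H$ is empty, and the rank is at least $R(N-1)+KN=p$.

**Step 1: Factor rank.** Put $W_r(vw)=\sum_ky_{vk}y_{wk}(x_{vk}x_{wk})^r$, and divide the column $\mathsf U_{vr}$ by $u_{vr}$. Give each node a type $a\in[R]$, using every type at least twice on each side. Specialize its vector $u$ to the unit vector $e_a$. An edge between a node $v$ of type $a$ and a node $w$ of type $b$ imposes the kernel equation

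$$W_b(vw)\,\alpha_{vb}+W_a(vw)\,\alpha_{wa}=0.$$

Let $a\ne b$, and take two left nodes of type $a$ and two right nodes of type $b$. Their four equations in four unknowns have determinant

$$\pm\big(W_a^{11}W_a^{22}W_b^{12}W_b^{21}-W_a^{12}W_a^{21}W_b^{11}W_b^{22}\big), \tag{9}$$

where the superscripts index the nodes. This polynomial is nonzero. Indeed, take $y=e_1+e_2$ at the first node of each side and $y=e_1$ at the second. A suitable $x$ gives $W_r^{11}=1+2^r$ and makes the other three values one, so (9) equals $\pm(2^a-2^b)$.

For generic $x,y$, it follows that $\alpha_{vb}=0$ unless $v$ has type $b$. The edges within each type leave one free value. The kernel therefore has dimension $R$.

**Step 2: Relaxed rank.** Let $e_{kr}$ be the unit arrays, and write $z_w=(u_{wr}y_{wk}x_{wk}^r)_{k,r}$. After rescaling, the columns at $v$ have entries $\langle\zeta,z_w\rangle$, where $\zeta$ ranges over the following arrays in the variables of $v$:

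$$\zeta^U_r=\sum_ky_kx_k^re_{kr},\qquad \zeta^A_k=\sum_ru_rx_k^re_{kr},\qquad \zeta^T_k=\sum_rr\,u_rx_k^re_{kr}.$$

We may replace these arrays by linear combinations, specialize the variables, and pass to limits. None of these operations increases the rank. We call the resulting arrays *available* at $v$, and use two kinds of nodes.

- *Coordinate node $(a,j)$*, with $3\le a<R$ and $j\in\{1,2\}$. Take $x,y$ generic and $u=e_a+\varepsilon e_j$, and let $\varepsilon\to0$. Then $z=\sum_ky_kx_k^ae_{ka}$, and every $\zeta_r^U$ is available. The limits of $\zeta^A_k$ and $(\zeta_k^T-a\zeta_k^A)/\varepsilon$ make $e_{ka}$ and $e_{kj}$ available for all $k$.
- *Mask node $[k,j]$*, with $j\in\{1,2,R\}$. Take $y=e_k$, $x_k=1$, and all $u_r\ne0$. Then $z=\sum_ru_re_{kr}$, and $e_{kr}=\zeta_r^U$ is available for all $r$. Letting $x_l\to0$ for $l\ne k$ makes $e_{l1}$ and $e_{l2}$ available, through $\zeta_l^A/x_l$ and $(\zeta_l^T-\zeta_l^A)/x_l^2$. We call such a node *low*. Letting $x_l\to\infty$ instead makes $e_{lR}$ available, and we call the node *high*. Finally, let $u\to e_j+\sum_{3\le a<R}e_a$.

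On each side, use every coordinate node and every mask node except $[1,R]$ and $[2,R]$. This gives $2(R-3)+3K-2\ge2B$ nodes per side, and it suffices to prove independence for this larger pattern. On the left, mask nodes with $j\le2$ are low and those with $j=R$ are high. On the right, the rule is reversed.

Let $\omega$ be a row dependence, and put $\nu_v=\sum_w\omega_{vw}z_w$. Then $\nu_v$ is orthogonal to every array available at $v$. For $j\in\{1,2,R\}$, only the node $[k,j]$ has $z(k,j)\ne0$. So if $e_{kj}$ is available at $v$, then $\omega$ vanishes on the edge from $v$ to the opposite node $[k,j]$. We now eliminate all edges in turn.

1. By the choice of low and high nodes, $\omega$ vanishes between any two mask nodes.
2. At a mask node $w=[k,j]$, the equation $\nu_w(k,a)=0$ now involves only the edges to $(a,1)$ and $(a,2)$, with nonzero coefficients. If $j\le2$, then $\omega$ vanishes on the edge to $(a,j)$, and hence on both.
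3. At $v=(a,j)$, the equations $\nu_v(1,a)=\nu_v(2,a)=0$ now involve only the opposite nodes $(a,1)$ and $(a,2)$. The system is generically nonsingular, so $\omega$ vanishes on these edges.
4. For $k\ge3$, the equation $\nu_v(k,a)=0$ then eliminates the edge from $v$ to $[k,R]$.
5. Only edges between coordinate nodes with different first indices $a\ne b$ remain. On each such $2\times2$ block, orthogonality to $\zeta_b^U$ and $\zeta_a^U$ gives the transpose of the system in Step 1. It is nonsingular by (9).

Hence $\omega=0$. □

## C Proof of Theorem 3

We first determine the linear symmetries of a single node.

**Lemma 13.** *Let $R\ge3$ and $K\ge4$. Let $\psi$ be an analytic local diffeomorphism from a connected open subset of $\mathbb R^B$ into $\mathbb R^B$. Suppose that $z\circ\psi=Qz$ for an invertible linear map $Q$. Then $\psi$ multiplies each $u_r$ by a nonzero constant and possibly applies the reversal.*

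*Proof.* Write $\psi(u,s)=(u',s')$ and $z'=z\circ\psi$. By analyticity, we may work on a small box where all $u_r,u_r'$ are nonzero and the $s_k$ are distinct.

*The map $Q$ permutes the latent coordinates.* Let $P_j$ be the projection onto the entries $(k,r)$ with $r=j$, and put $C=Q^{-1}P_jQ$. Since $P_jz'$ lies in the image of $dz'=Q\,dz$, the array $Cz$ has the form (8). Hence the second difference in $r$ of $(Cz)(k,r)/z(k,r)$ does not depend on $k$.

Consider the ratios $z(l,r')/z(k,r)$ with $(l,r')\ne(k,r)$. By (1), they are constant multiples of pairwise distinct, nonconstant Laurent monomials in $u,x,y$. Every position $(k,r)$ occurs in some second difference. Comparing coefficients therefore shows that $C$ is diagonal.

Its diagonal entries $\alpha_r+\sigma_k(r-s_k)$ are constants, so $\sigma_k-\sigma_l$ and $\sigma_ks_k-\sigma_ls_l$ are constants. Thus $\sigma_1$ depends only on $(s_1,s_2)$, and $\sigma_3$ depends only on $(s_3,s_4)$. Their difference is constant, so every $\sigma_k$ is constant. As $\sigma_ks_k-\sigma_ls_l$ is also constant, $\sigma=0$. Since $C$ is a projection of rank $K$, it equals $P_{\pi(j)}$ for a permutation $\pi$. Therefore

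$$z'(\cdot,r)=Q_r\,z(\cdot,\pi(r))$$

for invertible $K\times K$ matrices $Q_r$.

*The map $Q$ permutes the masks.* For $k\ne l$ and $1<r<R$, Gaussian masks satisfy

$$z'(k,r-1)\,z'(k,r+1)\,z'(l,r)^2=e^{2(a_l-a_k)}\,z'(l,r-1)\,z'(l,r+1)\,z'(k,r)^2.$$

Each factor is a nonzero linear form in $y$ over the field $\mathbb R(u,x)$. The forms $z'(k,r)$ and $z'(l,r)$ are not proportional. By unique factorization, $z'(k,r\pm1)$ are both proportional to $z'(k,r)$.

If these forms involved two variables $y_i$ and $y_j$, the ratio of their coefficients would be a nonzero constant times $(x_i/x_j)^{\pi(r)}$. This ratio changes with $r$, which contradicts proportionality. Hence $z'(k,r)=b_{kr}\,z(\tau(k),\pi(r))$ for constants $b_{kr}$ and a permutation $\tau$.

*The shifts are preserved.* Taking logarithmic differentials shows that

$$a_k(r-s_k')\,ds'_k-a_{\tau(k)}\big(\pi(r)-s_{\tau(k)}\big)\,ds_{\tau(k)}$$

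does not depend on $k$. Its second difference in $r$ is a multiple of $ds_{\tau(k)}$, so it must vanish. Thus $\pi$ is affine. After composing $\psi$ with the reversal if necessary, $\pi$ is the identity. Comparing the coefficients of $r$ and the constant terms, there are one-forms $\mu,\mu'$ such that, for all $k$,

$$a_k\,ds_k'-a_{\tau(k)}\,ds_{\tau(k)}=\mu,\qquad a_{\tau(k)}\big(s_k'-s_{\tau(k)}\big)\,ds_{\tau(k)}=\mu'-s_k'\mu.$$

At each point, the right sides of the second equation span at most two dimensions. So $s_k'=s_{\tau(k)}$ for at least $K-2\ge2$ indices. These values are distinct, which forces $\mu=\mu'=0$. Then $s_k'=s_{\tau(k)}$ and $a_k=a_{\tau(k)}$ for all $k$. The $a_k$ are distinct, so $\tau$ is the identity, $s'=s$, and $u_r'=b_{1r}u_r$. □

*Proof of Theorem 3.* A rigid pattern is connected, since otherwise its components could be scaled separately. It also has minimum degree at least $B$, since otherwise one node could move alone. Hence $G$ has at least $B$ nodes on each side, and it is rigid by Lemma 12.

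Fix a left node $o$. We show that, for almost every $\theta$, each $\theta'$ with the same observations agrees with a symmetric copy of $\theta$ at all nodes other than $o$. Applying this to two choices of $o$ proves the theorem, because two symmetries that agree at a third, generic node are equal. There are three steps.

1. *Analytic branch.* A failure on a non-null set yields an analytic map $\theta\mapsto\theta'$.
2. *Separation.* This map acts on each node separately.
3. *Linearity.* It acts linearly on $z$, so Lemma 13 applies.

**Step 1: Analytic branch.** By scaling, we may take $\theta$ in $\Theta=\{u_{or}=1\text{ for all }r\}\cong\mathbb R^p$. Let $\Theta^*\subseteq\Theta$ be the open set of full measure on which no $u_{vr}$ vanishes and the Jacobians of $G$ and of every $G-v$ have maximal rank. On $\Theta^*$, the map $\Phi=\Phi_G$ is an immersion.

The set $\Phi(\Theta\setminus\Theta^*)$ has zero $p$-dimensional Hausdorff measure, because $\Phi$ is locally Lipschitz. The same holds for the image of the parameters with some $u_{or}=0$. Indeed, list $o$ first and scale the first nonzero entry of each column of $U$ to one. These parameters then lie in finitely many affine spaces of dimension less than $p$.

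An immersion is locally bi-Lipschitz, so almost every $\theta\in\Theta^*$ has $\Phi(\theta)$ outside both images. After scaling, we may thus assume $\theta'\in\Theta^*$.

Cover $\Theta^*$ by countably many open sets, on each of which some $p$ coordinates of $\Phi$ form an analytic chart. Suppose that the claim fails on a non-null set. Then one of these open sets contains an offending $\theta'$ for a non-null set of $\theta$. Inverting its chart expresses $\theta'$ as $\phi(\theta)$, where $\phi$ is analytic on an open subset of $\Theta^*$.

On some connected component of that subset, the offending $\theta$ are still non-null. There the analytic map $\Phi\circ\phi-\Phi$ vanishes on a non-null set, and hence identically. Since $d\Phi$ is injective, $d\phi$ is invertible. Fix an offending point $\theta^0$ and a small box around it.

**Step 2: Separation.** Let $v\ne o$, and let $\xi$ be a direction supported on the parameters of $v$. Then $d\Phi_{G-v}(\theta)\,\xi=0$, and so

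$$d\Phi_{G-v}(\phi(\theta))\,d\phi\,\xi=0.$$

Since $G-v$ is rigid, $d\phi\,\xi$ is an infinitesimal scaling away from $v$. It fixes $u_o$, so it is zero away from $v$.

Now freeze $\theta_o=\theta_o^0$. For each $v\ne o$, the component $\phi_v$ depends only on $\theta_v$, and it is a local diffeomorphism.

**Step 3: Linearity.** For every edge $vw$ of $G-o$,

$$\big\langle z(\phi_v(\theta_v)),\,z(\phi_w(\theta_w))\big\rangle=\big\langle z(\theta_v),\,z(\theta_w)\big\rangle,$$

where $\theta_v$ and $\theta_w$ vary independently. Choose $KR$ values of $\theta_w$ for which the arrays $z(\phi_w(\theta_w))$ form a basis. This shows that $z\circ\phi_v=Q_vz$ for a constant matrix $Q_v$. The same holds at $w$, and the displayed identity gives $Q_v^\top Q_w=\mathrm{Id}$.

Since $G-o$ is connected, all its left nodes share one matrix $Q$, and all its right nodes share $Q^{-\top}$. By Lemma 13, each $\phi_v$ rescales $u$ and possibly applies the reversal, and such a map is determined by its matrix. Hence $\phi$ acts on $G-o$ as a single symmetry of MMF. This contradicts the choice of $\theta^0$.

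The last assertion of the theorem follows from Theorem 2. □
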